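\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\toP}{\xrightarrow{\P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\va}{\bm a}\newcommand{\ve}{\bm e}\newcommand{\vg}{\bm g}
\newcommand{\vh}{\bm h}\newcommand{\vl}{\bm\ell}\newcommand{\vm}{\bm m}
\newcommand{\vp}{\bm p}\newcommand{\vq}{\bm q}\newcommand{\vs}{\bm s}
\newcommand{\vu}{\bm u}\newcommand{\vv}{\bm v}\newcommand{\vw}{\bm w}
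\newcommand{\vy}{\bm y}\newcommand{\vz}{\bm z}\newcommand{\vxi}{\bm\xi}
\newcommand{\vo}{\bm\omega}
\setlist[enumerate]{label=\textbf{(\roman*)},leftmargin=*,itemsep=2pt}

\title{Conjugate Kernel Outliers on XOR Data:\\ A Short Proof from One Population Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cranston, Wang, Kemp and Mahoney recently described the outlier eigenvalues and eigenvectors of the conjugate kernel (CK) of a random network on the XOR Gaussian mixture. We give a short proof of their main theorem, which concerns finite signal-to-noise ratio (SNR). The same proof yields their theorems for large SNR and for pretrained weights. We condition on the data and leave the features uncentered. Every spike then lies in one population matrix, which is close to a shifted Wishart matrix plus an independent matrix of rank at most six. Eigenvalue counts pass from this matrix to the CK by adding one neuron at a time. No local law and no theorem on spiked models is used. Three formulas in the original statements are incorrect. We explain why and prove the corrected statements under the same hypotheses.
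\end{abstract}

\section{Introduction}

The leading eigenvectors of a kernel matrix show which features of a dataset a linear readout can use. In high dimension, a feature appears there only when it is strong enough to push an eigenvalue out of the bulk. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP}.

Cranston, Wang, Kemp and Mahoney \cite{CWKM} study this transition for the conjugate kernel (CK) $K=N^{-1}\sigma(WX)^\top\sigma(WX)$, where $X$ is an XOR mixture and so is not linearly separable. Their main theorem \cite[Theorem 3]{CWKM} treats finite SNR in the proportional limit. It finds up to four outliers, computes their overlaps, and shows that none aligns with the labels. Building on its proof, their Theorems 5 and 6 show that a large SNR or a spike in $W$ can create a label-aligned outlier.

These outliers have several origins: the mean of the features, their covariance, and the linear and quadratic responses to the signal. We ask:
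\begin{quote}
\emph{Can all of them be read off from one matrix of fixed size, by an elementary argument?}
\end{quote}

\subsection{Our Approach}

The proof in \cite{CWKM} centers and expands the feature matrix. This gives an additive perturbation of a random matrix that already has a covariance spike. One must then estimate left and right resolvents along vectors that depend on the noise, and analyze collisions between the two kinds of spike. That proof uses the nonlinear spiked covariance theory of \cite{WWF}, the local laws of \cite{BEKYY,KY,FMPW}, and a fluctuation averaging argument. We know of no other proof.

We never center or expand the feature matrix. Given $X$, the CK is an average of independent rank-one matrices with mean $\Phi=\E[K\mid X]$. After projecting out any diverging direction, a Hermite expansion gives
\[
\Phi\;\approx\;\underbrace{(1-b^2)I+b^2\cdot\text{Wishart}}_{\text{bulk}}\;+\;\underbrace{VV^\top}_{\text{all spikes}},
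\]
where $b$ is the first Hermite coefficient of $\sigma$ and $V$ has six explicit columns. Resampling the lengths of the noise vectors makes $V$ independent of the Wishart matrix.

\paragraph{Counting one neuron at a time.}
To pass from $\Phi$ to $K$, we fix a real point outside the bulk and insert the $N$ neurons one by one. At each step, the sign of one Sherman--Morrison denominator tells whether an eigenvalue crosses that point. Three traces of powers of the resolvent control these signs. The BBP condition is exactly the condition that the second trace, which follows $\dot x=x^2$, stays finite up to time one. Since we only count eigenvalues, coincident outliers need no separate treatment.

\subsection{Our Contributions}

\begin{enumerate}[label=\textbf{\arabic*.}]
\item \textbf{One proof for three regimes.} Proposition~\ref{prop:master} expresses all outliers and overlaps through the limit of $V^\top V$. Theorems 3, 5 and 6 of \cite{CWKM} then reduce to computing inner products (Table~\ref{tab}). The outside inputs are the three classical facts listed at the end of Section~\ref{sec:prelim}.

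\item \textbf{A direct passage from population to sample.} Proposition~\ref{prop:transfer} gives exact separation of eigenvalues, also in interior gaps of the bulk. It allows uncentered samples with weakly concentrated quadratic forms. We prove it in full.

\item \textbf{Corrections.} Theorem 5 of \cite{CWKM} holds as stated, with $T^{-1}$ read as the inverse function of $T$. Their Theorems 3 and 6 cannot be proved as printed. The overlap with the constant vector in 3(ii), and the linear spikes in 3(iii) and 6(iii), must be changed. We prove the corrected formulas and all the remaining assertions. The remarks in Section~\ref{sec:results} locate the errors.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Regime} & \textbf{Directions removed} & \textbf{Spike list} & \textbf{Label alignment}\\
\midrule
Case 1 (finite SNR) & none & $\tau,\tau,\beta_*,\beta_*$ & none\\
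Case 2 (large SNR) & $\vv_1,\vv_2$ & $\beta_+,\beta_-,\beta_{\rm quad}$ & at $\beta_{\rm quad}$\\
Case 3 (pretrained) & $X^\top\mathbf 1_d$ & $\beta_*$, reciprocal roots of $F_q$ & at roots of $F_q$\\
\bottomrule
\end{tabular}
\caption{The three proportional regimes, in the notation of Sections~\ref{sec:prelim} and~\ref{sec:results}.}
\label{tab}
\end{table}

We do not treat the two results of \cite{CWKM} on other models, namely distance kernels (their Theorem 4) and sample size $n\asymp d^2$ (their Theorem 7).

\section{Additional Literature Review}

\paragraph{Spectrum of the CK.}
The bulk law goes back to \cite{PW,LLC,FW}. Working with the uncentered matrix $\Phi$ is the viewpoint of Louart, Liao and Couillet \cite{LLC}, who used it for the bulk and for ridge regression. Expansions of $\Phi$ appear in \cite{FW,WZ,CWKM}, and our treatment of the entrywise square of a Wishart matrix follows El Karoui \cite{EK}. Benigni and P\'ech\'e \cite{BP} found the outliers that persist without a signal. The work closest to our plan is that of Wang, Wu and Fan \cite{WWF}. They derive CK outliers from population spikes when the second Hermite coefficient vanishes and the data spikes are bounded and distinct. Our finite-rank computation is the standard one of \cite{BGN}.

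\paragraph{Sample covariance matrices.}
Exact separation is due to Bai and Silverstein \cite{BS98,BS99}, for linear images of vectors with independent coordinates. For dependent coordinates, \cite{WWF,FMPW,MM} obtain much finer resolvent estimates than ours, under the stronger assumption that quadratic forms concentrate at the Gaussian rate.

\paragraph{Rank-one updates.}
Adding one sample at a time goes back to Marchenko and Pastur \cite{MP}. It controls extreme eigenvalues in the barrier method of \cite{BSS,SV}, which Chafa\"i and Tikhomirov \cite{CT} made asymptotically sharp. Our interpolation is of the kind used by Cheng and Montanari \cite{CM} at negative spectral parameters. Locating a spectrum through high moments of the resolvent is an idea we take from \cite{BBvH}. Here these ideas are combined for indefinite matrices, whose inertia is followed along the interpolation.

\section{Notations and Preliminaries}\label{sec:prelim}

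For a symmetric matrix $A$, let $n_+(A)$ be the number of its positive eigenvalues. ESD stands for empirical spectral distribution, and w.h.p.\ for ``with probability tending to one''. Matrix error terms are in operator norm, and $\odot$ is the entrywise product. We write $x\prec y$ if, for every $\epsilon>0$, w.h.p.\ $|x|\le n^\epsilon y$ simultaneously for all indices involved.

\paragraph{The network.}
Let $W\in\R^{N\times d}$ have independent standard Gaussian entries, independent of the data $X\in\R^{d\times n}$, and let $K=N^{-1}\sigma(WX)^\top\sigma(WX)$. The two assumptions of \cite{CWKM} are in force throughout.

\begin{assum}
The function $\sigma$ has three bounded derivatives, and $\E\sigma(\xi)=0$, $\E\sigma(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$. We put $b=\E\sigma'(\xi)$ and $c=\E\sigma''(\xi)$.
\end{assum}

\begin{assum}
As $n\to\infty$, we have $n/N\to\phi\in(0,\infty)$ and $n/d\to\psi\in(0,\infty)$.
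\end{assum}

\paragraph{XOR dataset.}
Let $Z\in\R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries, and set
\[
X=Z+\theta_{\rm snr}(\vu_1\vv_1^\top+\vu_2\vv_2^\top),\qquad \theta_{\rm snr}=r\sqrt{n/(2d)}.
\]
Here $\vu_1=d^{-1/2}(\mathbf 1_{d/2},-\mathbf 1_{d/2})$ and $\vu_2=d^{-1/2}\mathbf 1_d$. On four blocks of $n/4$ samples, $\vv_1$, $\vv_2$ and the label vector $\vy$ take the values
\[
\sqrt{2/n}\,(1,-1,0,0),\qquad \sqrt{2/n}\,(0,0,1,-1),\qquad (1,1,-1,-1).
\]
Put $\vu=\mathbf 1_n/\sqrt n$, $\bar\vy=\vy/\sqrt n$ and $P_{\rm lin}=\vv_1\vv_1^\top+\vv_2\vv_2^\top$. The vectors $\vu,\bar\vy,\vv_1,\vv_2$ are orthonormal.

\paragraph{Limiting laws and transforms.}
With $\rho^{\rm MP}$ the Marchenko--Pastur (MP) law, let $\nu=(1-b^2)+b^2\rho^{\rm MP}_\psi$ and $\mu=\rho^{\rm MP}_\phi\boxtimes\nu$. Write $m_\mu(\lambda)=\int(x-\lambda)^{-1}\mu(dx)$ and $s(\lambda)=\phi m_\mu(\lambda)+(\phi-1)/\lambda$. On $\mathcal D=\{s\in\R\setminus\{0\}:-1/s\notin\supp\nu\}$ define
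\[
z(s)=-\frac1s+\phi\int\frac{x\,\nu(dx)}{1+xs},\qquad
\varphi(s)=-\frac{sz'(s)}{z(s)},\qquad
T(s)=\frac{z(s)s^2-(\phi-1)s}{\phi}=\int\frac{\nu(dx)}{-1/s-x}.
\]
Then $T'<0$, and $T(s)<0$ for $s>0$. The quadratic equation for the MP Stieltjes transform says that $t=T(s)$ satisfies
\begin{equation}\label{eq:quad}
(-1/s-1+b^2)\,t\,(1-b^2\psi t)=1-b^2\psi t+b^2t .
\end{equation}
Hence $T$ is injective, and $b^2\psi\,T(s)=1$ has no solution.

\begin{definition}
A number $\beta\ge0$ is \emph{supercritical} if $\beta T(s)=1$ has a root $s_\beta\in\mathcal D$ and $z'(s_\beta)>0$. In that case we put
\begin{equation}\label{eq:gamma}
\lambda_\beta=z(s_\beta),\qquad
\gamma_\beta=-\frac{\varphi(s_\beta)}{\beta^2s_\beta^2T'(s_\beta)}
=\varphi(s_\beta)\Bigl(1-\frac{b^4\psi}{(\beta-b^2\psi)^2}\Bigr).
\end{equation}
A random matrix has \emph{spike list} $(\beta_1,\dots,\beta_k)$ if the following holds w.h.p.\ for every small $\epsilon>0$. Its eigenvalues at distance more than $\epsilon$ from $\supp\mu\cup\{0\}$ correspond one-to-one to the supercritical entries of the list, and the eigenvalue for $\beta_j$ is within $\epsilon$ of $\lambda_{\beta_j}$. We write $\widehat P_\beta$ for the spectral projector onto the eigenvalues near $\lambda_\beta$.
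\end{definition}

The second form of $\gamma_\beta$ comes from differentiating \eqref{eq:quad}. In \cite{CWKM}, $s_\beta$ is written $T^{-1}(1/\beta)$ and is computed by solving \eqref{eq:quad} for $s$. This gives the root whenever there is one. Its existence must be part of the threshold, because \eqref{eq:quad} also has solutions with $t\ne T(s)$.

\paragraph{Classical inputs.}
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_{L^q}\le C\sqrt q$ for $q\ge1$.
\item \emph{Gaussian matrices} \cite{MP}, \cite[Theorem II.13]{DS}. The ESD of $Z^\top Z$ tends to $\rho_\psi^{\rm MP}$. For $k\le l$, the $k$ singular values of a standard Gaussian $k\times l$ matrix are within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$.
\item \emph{The support of $\mu$} \cite[Theorems 4.1, 4.2]{SC}. If $\lambda\in\R\setminus(\supp\mu\cup\{0\})$, then $s=s(\lambda)$ lies in $\mathcal D$, $z(s)=\lambda$ and $z'(s)>0$. Every negative $s\in\mathcal D$ with $z'(s)>0$ arises in this way from some $\lambda>0$.
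\end{enumerate}
By (F3), $\lambda_\beta\in(0,\infty)\setminus\supp\mu$, distinct supercritical $\beta$ have distinct $\lambda_\beta$, and
\begin{equation}\label{eq:Tm}
T(s(\lambda))=\lambda s(\lambda)m_\mu(\lambda),\qquad
\gamma_\beta=\frac{m_\mu(\lambda_\beta)z'(s_\beta)}{\beta T'(s_\beta)}>0.
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Proportional Limit with Finite SNR Case}

Let $\vm=\E[\sigma(Z^\top\vw)\mid Z]$, where $\vw\sim\mathcal N(0,I_d)$, and put
\[
\tau=\frac{c^2\psi}2,\qquad \kappa=1+\frac{r^2}2,\qquad \beta_*=b^2\psi\kappa .
\]

\begin{theorem}[{\cite[Theorem 3]{CWKM}, corrected}]\label{thm:finite}
Let $r\ge0$ be fixed. Then $K$ has spike list $(\tau,\tau,\beta_*,\beta_*)$, and the following hold.
\begin{enumerate}
\item \textbf{(Bulk.)} The ESD of $K$ tends weakly to $\mu$ in probability.
\item \textbf{(Uninformative outliers.)} If $\tau$ is supercritical, it contributes two eigenvalues $\lambda_\tau+o_\P(1)$, and
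\[
\|\widehat P_\tau\vu\|^2\toP\gamma_\tau,\qquad
\frac{\|\widehat P_\tau\vm\|^2}{\|\vm\|^2}\toP\gamma_\tau,\qquad
\frac{\vu^\top\widehat P_\tau\vm}{\|\vm\|}\toP0 .
\]
Otherwise, in particular if $c=0$, it contributes no outlier.
\item \textbf{(Linear spikes.)} If $\beta_*$ is supercritical, it contributes two eigenvalues $\lambda_{\beta_*}+o_\P(1)$, and
\[
\|P_{\rm lin}\widehat P_{\beta_*}\|_F^2\toP\frac{2r^2}{2+r^2}\,\gamma_{\beta_*}.
\]
Otherwise, in particular if $br=0$, it contributes no outlier.
\item \textbf{(No label alignment.)} For each supercritical $\beta\in\{\tau,\beta_*\}$, we have $\|\widehat P_\beta\bar\vy\|^2\toP0$.
\end{enumerate}
\end{theorem}

Unlike \cite{CWKM}, we allow the two pairs of outliers to coincide. The proof is in Appendix~\ref{app:cases}.

\begin{remark}[The correction in (ii)]
The limit of $\|\widehat P_\tau\vu\|^2$ is given in \cite{CWKM} as $\varphi(s_\tau)$. By \eqref{eq:gamma}, this is right only when $b=0$. Their Appendix C.3 takes $\vu$ to be the outlier eigenvector of the population covariance. The squared overlap of these two vectors is in fact the last factor in \eqref{eq:gamma}.
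\end{remark}

\begin{remark}[The correction in (iii)]
In \cite{CWKM}, the strength is $\beta_{\rm lin}=b^2\psi r^2/2$ in place of $\beta_*=\beta_{\rm lin}+b^2\psi$, and the overlap is $2\gamma_{\beta_{\rm lin}}$. Their Appendix C.4.1 asserts that removing the $\vu_1,\vu_2$ components of $W$ changes $N^{-1/2}\sigma(WZ)$ by $o_\P(1)$. But for $\sigma(x)=x$ the change is $N^{-1/2}\sum_kW\vu_k\vu_k^\top Z$, whose norm tends to $\sqrt\psi$.

Here is a check that does not use our proof. Take $\sigma(x)=x$, $\psi=1$, $\phi=1/10$ and $r^2=6$. The printed formula puts the two outliers at $4.725$, and ours puts them at $248/45\approx5.51$. On the plane spanned by $X^\top\vu_1$ and $X^\top\vu_2$, the Rayleigh quotient of $K$ tends to $1+\psi\kappa=5$ by the law of large numbers. So the two largest eigenvalues are at least $5-o_\P(1)$. Our location and overlap also agree with the formulas of \cite[Corollary 4]{WWF}, which are stated for $c=0$ and distinct signal strengths.
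\end{remark}

\subsection{Large-SNR Proportional Limit Case}

Suppose that $r/n^{1/4}\to r_0\in(0,\infty)$, and put
\[
\beta_{\rm quad}=\frac{c^2r_0^4\psi^2}4,\qquad
\beta_\pm=\tau+\beta_{\rm quad}\mp\sqrt{\beta_{\rm quad}(\tau+\beta_{\rm quad})}.
\]
For $c\neq0$, the numbers $1/\beta_\pm$ are the $t_\pm$ of \cite{CWKM}.

\begin{theorem}[{\cite[Theorem 5]{CWKM}}]\label{thm:large}
In this regime the following hold.
\begin{enumerate}
\item \textbf{(Bulk.)} The ESD of $K$ tends weakly to $\mu$ in probability.
\item \textbf{(Diverging outliers.)} If $b\ne0$, the two largest eigenvalues of $K$ are $\frac12b^2r_0^2\psi\sqrt n\,(1+o_\P(1))$. Their spectral projector $\widehat P$ satisfies $\|\widehat P-P_{\rm lin}\|_F\toP0$ and $\|\widehat P\bar\vy\|\toP0$.
\item \textbf{(Order-one outliers.)} The matrix $K_\perp=(I-P_{\rm lin})K(I-P_{\rm lin})$ has spike list $(\beta_+,\beta_-,\beta_{\rm quad})$.
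\item \textbf{(Label alignment.)} For a supercritical $\beta$ in this list, $\|\widehat P_\beta\bar\vy\|^2$ tends in probability to $\gamma_\beta>0$ if $\beta=\beta_{\rm quad}$, and to $0$ otherwise.
\end{enumerate}
\end{theorem}

\subsection{Pretrained Weight Matrix Case}

Fix $r\ge0$ and $\theta_0>0$. Replace $W$ in the definition of $K$ by $W_1=W+\theta_0N^{1/4}\va\mathbf 1_d^\top$, where $\va\sim\mathcal N(0,I_N/N)$ is independent of $(W,X)$. Put $\vs=X^\top\mathbf 1_d$, $\widehat\vs=\vs/\|\vs\|$, and
\begin{gather*}
\eta=3+3r^2+\frac{r^4}2,\qquad \beta_q=\frac34c^2\theta_0^4\phi\eta,\qquad
\omega_q=1-\frac{\kappa^2}\eta,\qquad \chi_y=\frac{r^4}{4\eta},\\
F_q(t)=(1-\tau t)^2-\beta_qt(1-\tau\omega_qt)(1-\tfrac23\tau t),\qquad
G_q(t)=\beta_q\chi_y(1-\tau t)(1-\tfrac23\tau t).
\end{gather*}

\begin{theorem}[{\cite[Theorem 6]{CWKM}, corrected}]\label{thm:trained}
In this regime the following hold.
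\begin{enumerate}
\item \textbf{(Bulk.)} The ESD of $K$ tends weakly to $\mu$ in probability.
\item \textbf{(Diverging spike.)} If $b\ne0$, the largest eigenvalue of $K$ is $b^2\theta_0^2\phi\kappa\sqrt N(1+o_\P(1))$. Its unit eigenvector $\widehat\vv$ satisfies $|\widehat\vv^\top\widehat\vs|\toP1$ and $\widehat\vv^\top\bar\vy\toP0$. If $b=0$, then $\|K\|=O_\P(1)$.
\item \textbf{(Order-one outliers.)} The spike list of $K_s=(I-\widehat\vs\widehat\vs^\top)K(I-\widehat\vs\widehat\vs^\top)$ consists of $\beta_*$ and the reciprocals of the roots of $F_q$, with multiplicity.
\item \textbf{(Label alignment.)} For a supercritical $\beta$ in this list,
\[
\|\widehat P_\beta\bar\vy\|^2\toP-\gamma_\beta\operatorname*{Res}_{t=1/\beta}\frac{G_q(t)}{F_q(t)} .
\]
The limit is $0$ if $F_q(1/\beta)\ne0$. At a simple root $t=1/\beta$ it equals
$-\dfrac{m_\mu(\lambda_\beta)z'(s_\beta)}{T'(s_\beta)}\,\dfrac{t\,G_q(t)}{F_q'(t)}$.
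\end{enumerate}
\end{theorem}

\begin{remark}[The correction in (iii)]
In place of $\beta_*$, \cite{CWKM} lists two linear strengths, $\beta_{\rm lin}$ and $\beta_{\rm lin}/\kappa$. The first becomes $\beta_*$ as before. The second is absent, because the projection removes all of $X^\top\vu_2=\vs/\sqrt d$, signal and noise together. The polynomial $F_q$ and the label formula are unchanged.
\end{remark}

\section{Proof Strategy for Main Results}

\paragraph{A common form.}
Complete $\vu_1,\vu_2$ to an orthonormal basis of $\R^d$. The other $d'=d-2$ coordinates of $X$ form a matrix $Z_\circ$ with independent $\mathcal N(0,1/d)$ entries and columns $\vz_j^\circ$. Put
\[
\vl_k=X^\top\vu_k=\theta_{\rm snr}\vv_k+Z^\top\vu_k,\qquad k=1,2.
\]
In Case 3, the rows of $W_1$ are independent centered Gaussian vectors with covariance $I+\theta_0^2N^{-1/2}d\,\vu_2\vu_2^\top$. We move the extra variance to the data by redefining $\vl_2=(d^{-1}+\theta_0^2N^{-1/2})^{1/2}\vs$. With $L=[\vl_1,\vl_2]^\top$, all three cases now read
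\[
K=\frac1N\sum_{i=1}^N\vg_i\vg_i^\top,\qquad \vg_i=\sigma(\widetilde X^\top\vw_i),\qquad
\widetilde X=\begin{bmatrix}Z_\circ\\L\end{bmatrix},
\]
where $Z_\circ$, $L$ and the standard Gaussian vectors $\vw_i$ are independent. In each case, Gaussian tail bounds, the law of large numbers and $\vv_1\odot\vv_2=0$ give, w.h.p.,
\begin{equation}\label{eq:sizes}
\|\vl_k\|_\infty\prec n^{-1/4},\qquad \|\vl_1\odot\vl_2\|_\infty\prec n^{-3/4},\qquad
\|\vl_k^{\odot2}\|\le C,\qquad \|\widetilde X\|\le Cn^{1/4}.
\end{equation}

\paragraph{The population matrix.}
Define
\[
\bar\vm=\frac c2\Bigl(\|\vz_j^\circ\|^2-\frac{d'}d\Bigr)_{j\le n},\qquad
\vq_\pm=\frac c2\bigl(\vl_1^{\odot2}\pm\vl_2^{\odot2}\bigr),\qquad
U=\bigl[\sqrt\tau\,\vu,\ \bar\vm+\vq_+,\ \vq_+,\ \vq_-\bigr].
\]

\begin{lemma}[Population expansion]\label{lem:pop}
There is a diagonal matrix $D$ with $\|D-bI\|\prec n^{-1/2}$ such that
\[
\Phi:=\E[K\mid X]=(1-b^2)I+D\widetilde X^\top\widetilde XD+UU^\top+o_\P(1).
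\]
Moreover, $\|\vm-\bar\vm\|\toP0$.
\end{lemma}

\paragraph{From population to sample.}
The next statement does not require centered samples.

\begin{prop}[Exact separation]\label{prop:transfer}
Let $\Sigma\succeq0$ be deterministic $n\times n$ matrices of bounded norm whose ESD tends to $\nu$. Let $\vxi_1,\dots,\vxi_N$ be independent copies of a vector $\vxi$ with $\E\vxi\vxi^\top=I$. Assume that for some $\delta\in(0,1/10]$, all $q\ge2$ and all symmetric $A$,
\begin{equation}\label{eq:conc}
\|\vxi^\top A\vxi-\Tr A\|_{L^q}\le C_qN^{1-10\delta}\|A\|.
\end{equation}
Put $\widehat\Sigma=N^{-1}\sum_i\Sigma^{1/2}\vxi_i\vxi_i^\top\Sigma^{1/2}$. Fix a real $\lambda\notin\supp\mu\cup\{0\}$, let $s=s(\lambda)$, and assume that $-1/s$ stays a fixed distance from the spectrum of $\Sigma$.
\begin{enumerate}
\item If $\lambda>0$, then w.h.p.\ $n_+(\widehat\Sigma-\lambda)$ equals $n_+(\Sigma+1/s)$ when $s<0$, and equals $N$ when $s>0$.
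\item If $\lambda<0$, then $\Tr M\bigl[(\widehat\Sigma-\lambda)^{-1}+\lambda^{-1}(I+s\Sigma)^{-1}\bigr]\toP0$ for deterministic $M\succeq0$ with $\Tr M\le1$.
\end{enumerate}
\end{prop}

\paragraph{A $6\times6$ matrix determines the outliers.}
Let $\mathcal G$ be the $\sigma$-field generated by $L$ and the lengths $\|\vz_j^\circ\|$. Both $U$ and $\vm$ are $\mathcal G$-measurable. The two statements above combine as follows.

\begin{prop}\label{prop:master}
Let $P$ be an orthogonal projector of fixed corank, determined by $L$, with $\|PL^\top\|=O_\P(1)$. Put $V=P[U,b\vl_1,b\vl_2]$, and suppose that $V^\top V\toP\Gamma$ for a deterministic $\Gamma$. Let $E_\beta$ be the orthogonal projector onto $\ker(\Gamma-\beta)$.
\begin{enumerate}
\item The ESD of $K$ tends weakly to $\mu$ in probability.
\item The eigenvalues of $\Gamma$ form a spike list for $PKP$.
\item Let $\vv$ be a $\mathcal G$-measurable unit vector with $\|P\vv-\vv\|\toP0$ and $V^\top\vv\toP\vp$, where $\vp$ is deterministic. For each supercritical eigenvalue $\beta$ of $\Gamma$,
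\[
\|\widehat P_\beta\vv\|^2\toP\gamma_\beta\,\|E_\beta\vp\|^2/\beta .
\]
\item We have $K=b^2L^\top L+o_\P(\sqrt n)$. If $b=0$, then $\|K\|=O_\P(1)$.
\end{enumerate}
\end{prop}

Appendices~\ref{app:pop}--\ref{app:master} prove these three statements. Appendix~\ref{app:cases} computes $\Gamma$ and $\vp$ in each regime.

\section{Conclusion}

In the proportional limit, the mean, covariance, linear and quadratic spikes of the CK are columns of one matrix $V$. Their Gram matrix gives the outlier locations, and their inner products with the labels give the label alignment. At finite SNR every column is asymptotically orthogonal to $\vy$. A large SNR or a weight spike makes the squares $\vl_k^{\odot2}$ non-negligible, and these carry the labels. It would be interesting to find an equally short analysis of the population matrix when $n\asymp d^2$.

\appendix

\section{Analysis of the Population Matrix}\label{app:pop}

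\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $S=Z_\circ^\top Z_\circ$, $G=\widetilde X^\top\widetilde X=S+L^\top L$ and $r_j=G_{jj}^{1/2}$. By \eqref{eq:sizes} and Gaussian tail bounds, $r_j-1\prec n^{-1/2}$ and $G_{ij}\prec n^{-1/2}$ for $i\ne j$. Let $h_k$ be the orthonormal Hermite polynomials and $\zeta_k(x)=\E[\sigma(x\xi)h_k(\xi)]$. Hermite orthogonality gives
\[
\Phi_{ij}=\sum_{k\ge0}\zeta_k(r_i)\zeta_k(r_j)\Bigl(\frac{G_{ij}}{r_ir_j}\Bigr)^k .
\]
Since $\sigma$ is Lipschitz, the map $x\mapsto(\zeta_k(x))_k$ is Lipschitz into $\ell^2$. Its value at $1$ is the unit vector $(0,b,c/\sqrt2,\dots)$.

\emph{The terms $k=0,1$.} We have $\zeta_0'(1)=c$, and $\zeta_0''$ is bounded. Thus $\zeta_0(x)=\frac c2(x^2-1)+O((x-1)^2)$. It follows that $(\zeta_0(r_j))_j=\bar\vm+\vq_+$ up to entries $\prec n^{-1}$. The same expansion at the column lengths of $Z$ gives $\vm=\bar\vm$ up to entries $\prec n^{-1}$. The term $k=1$ is $DGD$, with $D=\diag(\zeta_1(r_j)/r_j)$.

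\emph{The terms $k\ge2$.} Their sum has diagonal entries $1-b^2+o_\P(1)$, uniformly. Its off-diagonal entries are $\frac{c^2}2G_{ij}^2$ up to errors $\prec n^{-3/2}$, and these errors form a matrix of norm $\prec n^{-1/2}$. So the sum is $(1-b^2)I+\frac{c^2}2(G^{\odot2}-I)+o_\P(1)$. Now
\[
G^{\odot2}=S^{\odot2}+2\sum_{k=1}^2\diag(\vl_k)S\diag(\vl_k)+(L^\top L)^{\odot2}.
\]
By \eqref{eq:sizes}, the middle term is $o_\P(1)$, and $\frac{c^2}2(L^\top L)^{\odot2}=\vq_+\vq_+^\top+\vq_-\vq_-^\top+o_\P(1)$.

It remains to show that $S^{\odot2}-I=\psi\vu\vu^\top+o_\P(1)$. Let $\vo_j=\vz_j^\circ/\|\vz_j^\circ\|$ and $H_{ij}=((\vo_i^\top\vo_j)^2-1/d')\mathbf 1_{i\ne j}$. The same entrywise comparison gives $S^{\odot2}-I=\psi\vu\vu^\top+H+o_\P(1)$. The fourth moments of the uniform law on the sphere give
\[
\E[H_{12}H_{23}\mid\vo_1,\vo_3]=\frac{2H_{13}}{d'(d'+2)} .
\]
Hence a term of $\E\Tr H^4$ with four distinct indices is $O(n^{-6})$. Each of the $O(n^3)$ other terms is $O(n^{-4})$ by H\"older's inequality. So $\E\Tr H^4=O(1/n)$, and $\|H\|\toP0$.
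\end{proof}

\section{Exact Separation by Rank-one Updates}\label{app:transfer}

We prove Proposition~\ref{prop:transfer}. Throughout, $N$ is large, and constants do not depend on $N$ or on the step $k$.

\paragraph{Step 1: the interpolation.}
Let $z_N(x)=-1/x+N^{-1}\Tr\Sigma(I+x\Sigma)^{-1}$. Near $s$, we have $z_N\to z$ and $z_N'\to z'$ uniformly. As $z'(s)>0$ by (F3), there are $s_N\to s$ with $z_N(s_N)=\lambda$. Replacing $s$ by $s_N$ affects neither conclusion, so we assume $z_N(s)=\lambda$. The kernel of $\Sigma$ contributes to neither conclusion, so we restrict everything to the range of $\Sigma$ and assume that $\Sigma$ is invertible.

Put $\rho=-\lambda s$ and
\[
A_k=\frac1N\sum_{i\le k}\vxi_i\vxi_i^\top+\Bigl(1-\frac kN\Bigr)\rho I-\lambda\Sigma^{-1},\qquad
R_k=A_k^{-1},\qquad a_j(k)=\frac1N\Tr R_k^j .
\]
The endpoints are $A_0=-\lambda(s+\Sigma^{-1})$ and $A_N=\Sigma^{-1/2}(\widehat\Sigma-\lambda)\Sigma^{-1/2}$. The matrix $R_0=-\lambda^{-1}\Sigma(I+s\Sigma)^{-1}$ has bounded norm. For some constant $\vartheta\in(0,1)$,
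\begin{equation}\label{eq:start}
1+a_1(0)=1/\rho,\qquad \rho^2a_2(0)=1-s^2z_N'(s)\le\vartheta^2 .
\end{equation}

Consider a step $k\to k+1$ with $\|R_k\|\le N^\delta$. Write $\vxi=\vxi_{k+1}$ and
\[
\widetilde R=(A_k-\rho/N)^{-1},\qquad \tilde a_j=\frac1N\Tr\widetilde R^j,\qquad
q_j=\frac1N\vxi^\top\widetilde R^j\vxi,\qquad \hat\rho=\frac1{1+q_1}.
\]
The eigenvalues of $R_k$ are $x/(1+\rho x/N)$, where $x$ runs over those of $\widetilde R$. Hence $\|\widetilde R\|\le2N^\delta$, $\tilde a_j=(1+o(1))a_j(k)$ for even $j$, and
\begin{equation}\label{eq:shift}
N(\tilde a_j-a_j(k))=j\rho\,\tilde a_{j+1}+O\bigl(N^{-2}\Tr|\widetilde R|^{j+2}\bigr).
\end{equation}
If $q_1\ne-1$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R_{k+1}=\widetilde R-\frac{\hat\rho}N\,\widetilde R\vxi\vxi^\top\widetilde R .
\end{equation}
Call the step \emph{typical} if $|q_j-\tilde a_j|\le N^{-5\delta}$ for $j=1,2,3$. By \eqref{eq:conc}, given $\vxi_1,\dots,\vxi_k$, this fails with probability smaller than any power of $1/N$. Let $\Omega_k$ be the event that, for every $i<k$, the matrix $A_i$ is invertible, $\|R_i\|\le N^\delta$, and the step $i\to i+1$ is typical.

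\paragraph{Step 2: the first two traces.}
This step is deterministic. Put $e_k=|1+a_1(k)-1/\rho|$ and $f(t)=\vartheta^2/(1-\vartheta t)$. We claim that on $\Omega_k$ the matrix $A_k$ is invertible and
\begin{equation}\label{eq:induct}
e_k\le\bigl((1+C_0/N)^k-1\bigr)N^{-5\delta},\qquad \rho^2a_2(k)\le f(k/N),
\end{equation}
for a suitable constant $C_0$. The case $k=0$ is \eqref{eq:start}.

Assume \eqref{eq:induct} and work on $\Omega_{k+1}$. Since $\rho^2a_2(k)\le f(1)$, both $\tilde a_2$ and $q_2$ are bounded, and \eqref{eq:shift} gives $\tilde a_1=a_1(k)+O(1/N)$. As $e_k=o(1)$, we get
\begin{equation}\label{eq:rho}
|\hat\rho-\rho|\le C(e_k+N^{-5\delta})=O(N^{-5\delta}),
\end{equation}
where $C$ does not depend on $C_0$. In particular, $A_{k+1}$ is invertible. By \eqref{eq:shift} and \eqref{eq:SM},
\begin{align*}
N\bigl(a_1(k+1)-a_1(k)\bigr)&=\rho\tilde a_2-\hat\rho q_2+O(N^{3\delta-1})=O(e_k+N^{-5\delta}),\\
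N\bigl(a_2(k+1)-a_2(k)\bigr)&=2(\rho\tilde a_3-\hat\rho q_3)+\hat\rho^2q_2^2+O(N^{4\delta-1})=\rho^2a_2(k)^2+o(1).
\end{align*}
The last equality uses $\tilde a_3=O(N^{3\delta})$. The constant in the first line does not depend on $C_0$. Taking it as $C_0$ propagates the bound on $e_k$. The second line propagates the bound on $a_2$, because $f$ is convex and $f'=f^2/\vartheta\ge f^2+\vartheta^3(1-\vartheta)$ on $[0,1]$. This proves the claim.

\paragraph{Step 3: one high trace.}
Fix an even $p\ge3/\delta$. On $\Omega_{k+1}$, expand $\Tr R_{k+1}^p$ using \eqref{eq:SM}. The terms with one rank-one factor sum to $-p\hat\rho q_{p+1}$. A term with $i\ge2$ such factors equals $(-\hat\rho)^i\prod_{l=1}^iq_{j_l+2}$, where $j_l\ge0$ and $\sum_lj_l=p-i\le p-2$. H\"older's inequality for the spectral measure of $\widetilde R$ at $\vxi$ gives
\[
|q_{j+2}|\le q_2^{\,1-j/(p-2)}\,q_p^{\,j/(p-2)},\qquad 0\le j\le p-2 .
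\]
Since $q_2$ is bounded, each such term is $O(1+q_p)$. Also $|q_{p+1}|\le2N^\delta q_p$, so \eqref{eq:rho} gives $(\hat\rho-\rho)q_{p+1}=O(q_p)$. The error in \eqref{eq:shift} for $j=p$ is $O(a_p(k))$. Thus, on $\Omega_{k+1}$,
\begin{equation}\label{eq:high}
N\bigl(a_p(k+1)-a_p(k)\bigr)\le p\rho\,(\tilde a_{p+1}-q_{p+1})+C\bigl(1+a_p(k)+q_p\bigr).
\end{equation}
Condition on $\vxi_1,\dots,\vxi_k$, on the event $\Omega_k\cap\{\|R_k\|\le N^\delta\}$. The mean of $q_p$ is $\tilde a_p\le2a_p(k)$. The variable $\tilde a_{p+1}-q_{p+1}$ has mean zero and polynomially bounded variance. By Cauchy--Schwarz on the atypical event, its integral over the typical event is $o(1)$. So \eqref{eq:high} yields
\[
\E\bigl[(1+a_p(k+1))\mathbf 1_{\Omega_{k+1}}\bigr]\le(1+C/N)\,\E\bigl[(1+a_p(k))\mathbf 1_{\Omega_k}\bigr].
\]
Hence $\E[\Tr R_k^p\,\mathbf 1_{\Omega_k}]\le CN$ for all $k\le N$. By Markov's inequality,
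\[
\P\bigl(\Omega_k\cap\{\|R_k\|>N^\delta\}\bigr)\le CN^{1-p\delta}\le CN^{-2}.
\]
A union bound over the steps gives $\P(\Omega_N)\ge1-C/N$.

\paragraph{Step 4: proof of (i).}
Work on $\Omega_N$. Subtracting $\rho/N$ from $A_k$ does not change $n_+$, since $\|R_k\|\le N^\delta$. Adding $\vxi\vxi^\top/N$ then raises $n_+$ by $0$ or $1$. It also multiplies the determinant by $1+q_1$, which has the sign of $\rho$ by \eqref{eq:rho}. So $n_+(A_k)$ is constant if $\rho>0$, and grows by one at every step if $\rho<0$.

By Sylvester's law of inertia, $n_+(A_N)=n_+(\widehat\Sigma-\lambda)$. Let $\lambda>0$. If $s<0$, then $\rho>0$ and $n_+(A_0)=n_+(\Sigma+1/s)$. If $s>0$, then $\rho<0$ and $n_+(A_0)=0$. This proves (i).

\paragraph{Step 5: proof of (ii).}
For $\lambda<0$ we have $s,\rho>0$. The matrices $Q_k=\Sigma^{-1/2}R_k\Sigma^{-1/2}$ and $\widetilde Q=\Sigma^{-1/2}\widetilde R\,\Sigma^{-1/2}$ then always exist and have norm at most $1/|\lambda|$. Put $H_k=\Sigma^{1/2}\widetilde QM\widetilde Q\Sigma^{1/2}\succeq0$ and $Y_k=\vxi^\top H_k\vxi$, so that $\Tr H_k\le C$. The resolvent identity and \eqref{eq:SM} give
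\[
\Tr M(Q_N-Q_0)=\frac\rho N\sum_{k<N}(\Tr H_k-Y_k)+\frac1N\sum_{k<N}(\rho-\hat\rho)Y_k+O(1/N),
\]
with $\hat\rho$ taken at step $k$. The second sum is $o_\P(1)$ by \eqref{eq:rho} and $\E Y_k\le C$. The first is a sum of martingale differences. By \eqref{eq:conc} with $q$ large,
\[
\E Y_k^2\le N^{1-\delta}\,\E Y_k+\E\bigl[Y_k^2\mathbf 1_{Y_k>N^{1-\delta}}\bigr]\le CN^{1-\delta},
\]
so its variance is $O(N^{-\delta})$. Finally, $Q_N=(\widehat\Sigma-\lambda)^{-1}$ and $Q_0=-\lambda^{-1}(I+s\Sigma)^{-1}$. \qed

\section{Outliers and Alignments from the Gram Matrix}\label{app:master}

We prove Proposition~\ref{prop:master}. Regard $\Sigma=P\Phi P$ and $\widehat\Sigma=PKP$ as operators on the range of $P$.

\paragraph{Step 1: making the spikes independent of the bulk.}
The lengths and directions of the columns of $Z_\circ$ are independent. Keep the directions and replace the lengths by an independent copy. The resulting matrix $Z'$ has the law of $Z_\circ$ and is independent of $\mathcal G$. All lengths are $1+o_\P(1)$ uniformly, so $\|Z'-Z_\circ\|\toP0$. Also $\|(D-bI)L^\top\|\prec n^{-1/4}$. Lemma~\ref{lem:pop} therefore gives
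\begin{equation}\label{eq:Sigma}
\Sigma=B+VV^\top+o_\P(1),\qquad B=P\bigl[(1-b^2)I+b^2Z'^\top Z'\bigr]P .
\end{equation}
Given $\mathcal G$, the matrix $V$ is fixed and $B$ is a shifted Wishart matrix on the range of $P$. By (F2), the ESDs of $B$ and $\Sigma$ tend to $\nu$, and all eigenvalues of $B$ are within $o_\P(1)$ of $\supp\nu$.

By orthogonal invariance, a quadratic form of the resolvent of $B$ at a fixed unit vector has the same law as at a uniform one. It therefore concentrates at the normalized trace. By polarization, for $s\in\mathcal D$ and $\mathcal G$-measurable $\vv,\vv'$ of norm $O_\P(1)$ in the range of $P$,
\begin{equation}\label{eq:iso}
\vv^\top(-1/s-B)^{-1}\vv'=T(s)\,\vv^\top\vv'+o_\P(1).
\end{equation}

\paragraph{Step 2: concentration.}
Condition on $X$. If $b^2<1$, then $\Sigma\succeq\frac12(1-b^2)I$ w.h.p.\ by \eqref{eq:Sigma}. By \eqref{eq:sizes}, $\vxi=\Sigma^{-1/2}P\sigma(\widetilde X^\top\vw)$ is then a $Cn^{1/4}$-Lipschitz function of $\vw$, and $\E\vxi\vxi^\top=I$. If $b^2=1$, then $\sigma(x)=bx$, so $P\vg_i$ has the law of $\Sigma^{1/2}\vxi$ with $\vxi$ standard Gaussian.

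In both cases, for $0\preceq A\preceq I$, the function $F=\|A^{1/2}\vxi\|$ is $Cn^{1/4}$-Lipschitz and $\E F^2=\Tr A\le n$. Thus (F1) gives $\|F^2-\E F^2\|_{L^q}\le C_qn^{3/4}$. Splitting a symmetric matrix into positive and negative parts proves \eqref{eq:conc} with $\delta=1/40$.

We may therefore apply Proposition~\ref{prop:transfer} given $X$. It suffices that its hypotheses hold in probability, since every subsequence has a further one along which they hold almost surely.

\paragraph{Step 3: proof of (ii).}
Let $\beta_1,\dots,\beta_6$ be the eigenvalues of $\Gamma$. Take $\lambda\in(0,\infty)\setminus\supp\mu$ such that $s=s(\lambda)$ satisfies $\beta_jT(s)\ne1$ for all $j$. For $x$ outside the spectrum of $B$, the two Schur complements of $\left[\begin{smallmatrix}B-x&V\\V^\top&-I\end{smallmatrix}\right]$ give
\[
n_+(B+VV^\top-x)=n_+(B-x)+n_+\bigl(V^\top(x-B)^{-1}V-I\bigr).
\]
Apply this at $x=-1/s\pm2\epsilon$, with $\epsilon$ small. By \eqref{eq:iso}, w.h.p.\ the right side has the same value at both points. By \eqref{eq:Sigma} and Weyl's inequality, $\Sigma$ then has no eigenvalue within $\epsilon$ of $-1/s$, and $n_+(\Sigma+1/s)$ equals that value. Proposition~\ref{prop:transfer}(i) gives, w.h.p.,
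\begin{equation}\label{eq:count}
n_+(\widehat\Sigma-\lambda)=
\begin{cases}
n_+(B+1/s)+\#\{j:\beta_jT(s)>1\},&s<0,\\
N,&s>0.
\end{cases}
\end{equation}
Let $J\subset(0,\infty)\setminus\supp\mu$ be a compact interval whose endpoints are two such values of $\lambda$. On $J$, the function $s(\lambda)$ is increasing and has constant sign, $-1/s(\lambda)$ avoids $\supp\nu$, and $T(s(\lambda))$ is strictly decreasing. Subtract \eqref{eq:count} at the two endpoints. The terms involving $B$ cancel w.h.p. Hence the number of eigenvalues in $J$ is the number of $j$ for which $\beta_jT(s(\lambda))=1$ has a root in $J$. (Both numbers are zero if $s>0$.) By (F3), these are the supercritical $\beta_j$ with $\lambda_{\beta_j}\in J$.

As $\lambda\to\infty$, we have $s\uparrow0$ and $T(s)\to0$. So \eqref{eq:count} vanishes for a large constant $\lambda$, and $\|\widehat\Sigma\|\le C$ w.h.p. Finitely many intervals $J$ now prove (ii).

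\paragraph{Step 4: proof of (i) and (iii).}
Let $\lambda<0$, $s=s(\lambda)$ and $t=T(s)<0$. Note that
\[
-\lambda^{-1}(I+s\Sigma)^{-1}=(\lambda s)^{-1}(-1/s-\Sigma)^{-1}.
\]
Proposition~\ref{prop:transfer}(ii) with $M=I/n$ gives $n^{-1}\Tr(\widehat\Sigma-\lambda)^{-1}\toP t/(\lambda s)=m_\mu(\lambda)$. Since $K-PKP$ has bounded rank, this proves (i).

For (iii) we may assume $P\vv=\vv$. Woodbury's identity, \eqref{eq:Sigma} and \eqref{eq:iso} give
\[
\vv^\top(-1/s-\Sigma)^{-1}\vv\toP t+t^2\vp^\top(I-t\Gamma)^{-1}\vp .
\]
Taking $M=\vv\vv^\top$ and summing over the distinct eigenvalues of $\Gamma$, we obtain
\begin{equation}\label{eq:spectral}
\vv^\top(\widehat\Sigma-\lambda)^{-1}\vv\toP
m_\mu(\lambda)\Bigl(1+\sum_\beta\frac{t\,\|E_\beta\vp\|^2}{1-\beta t}\Bigr),\qquad t=\lambda s(\lambda)m_\mu(\lambda).
\end{equation}
This holds for every $\lambda<0$, and $\|\widehat\Sigma\|\le C$ w.h.p. So the spectral measure of $\widehat\Sigma$ at $\vv$ converges weakly in probability. By analytic continuation, the Stieltjes transform of its limit is the right side of \eqref{eq:spectral}.

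Near $\lambda_\beta$, this function is meromorphic and real on the real axis. Its only possible pole there is $\lambda_\beta$, where $t=1/\beta$ and $dt/d\lambda=T'(s_\beta)/z'(s_\beta)\neq0$. By Stieltjes inversion, the limit measure near $\lambda_\beta$ is an atom of mass
\[
\frac{m_\mu(\lambda_\beta)z'(s_\beta)}{\beta T'(s_\beta)}\cdot\frac{\|E_\beta\vp\|^2}\beta .
\]
With \eqref{eq:Tm}, this proves (iii).

\paragraph{Step 5: proof of (iv).}
Lemma~\ref{lem:pop} and \eqref{eq:sizes} give $\Phi=b^2L^\top L+o_\P(\sqrt n)$, and $\|\Phi\|=O_\P(1)$ if $b=0$. For a unit vector $\vv$ determined by $X$, (F1) gives
\[
\operatorname{Var}(\vv^\top K\vv\mid X)\le N^{-1}\E[(\vv^\top\vg_1)^4\mid X]\le CN^{-1}\bigl(\|\Phi\|^2+\|\widetilde X\|^4\bigr)=O_\P(1).
\]
Since $Q=I-P$ has bounded rank, $QKQ=Q\Phi Q+O_\P(1)$. By Step 3, $\|PKP\|=O_\P(1)$. As $K\succeq0$, we have $\|PKQ\|^2\le\|PKP\|\,\|QKQ\|$. These bounds and $L^\top L=QL^\top LQ+O_\P(n^{1/4})$ prove both claims. \qed

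\section{Proofs for the Three Regimes}\label{app:cases}

The entries of $\bar\vm$ are centered, independent of each other and of $L$, and have variance $c^2d'/(2d^2)$. Therefore
\begin{equation}\label{eq:m}
\|\bar\vm\|^2\toP\tau,\qquad \bar\vm^\top\vv\toP0\quad\text{for every $\vv$ of norm $O_\P(1)$ determined by $L$}.
\end{equation}
All other inner products below follow from the law of large numbers on the four blocks. In each regime the bulk statement is Proposition~\ref{prop:master}(i). Recall that neither $0$ nor $b^2\psi$ is supercritical.

\subsection{Proof of Theorem~\ref{thm:finite}}

Take $P=I$. Here $\|\vq_\pm\|\toP0$, so
\[
V=[\sqrt\tau\,\vu,\ \bar\vm,\ 0,\ 0,\ b\vl_1,\ b\vl_2]+o_\P(1).
\]
We have $\vl_k^\top\vl_l\toP\psi\kappa\,\mathbf 1_{k=l}$ and $\vl_k^\top\vv_l\toP r\sqrt{\psi/2}\,\mathbf 1_{k=l}$, while $\vl_k^\top\vu$ and $\vl_k^\top\bar\vy$ tend to $0$. With \eqref{eq:m}, this gives $\Gamma=\diag(\tau,\tau,0,0,\beta_*,\beta_*)$, and hence the spike list.

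Let $\ve_1,\dots,\ve_6$ be the standard basis of $\R^6$, and apply Proposition~\ref{prop:master}(iii). If $\tau>0$, the vectors $\vu$, $\vm/\|\vm\|$ and their normalized sum have $\vp=\sqrt\tau\ve_1$, $\sqrt\tau\ve_2$ and $\sqrt{\tau/2}(\ve_1+\ve_2)$. All three overlaps tend to $\gamma_\tau$, which proves (ii), including the cross term. The vector $\vv_k$ has $\vp=br\sqrt{\psi/2}\,\ve_{4+k}$, and $\|\vp\|^2/\beta_*=r^2/(2+r^2)$. Summing over $k=1,2$ proves (iii). The vector $\bar\vy$ has $\vp=0$, which proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Take $P=I-P_{\rm lin}$ and $\alpha=cr_0^2\psi/2$, so that $\alpha^2=\beta_{\rm quad}$. We have $\vl_k^{\odot2}=\theta_{\rm snr}^2\vv_k^{\odot2}$ up to entries $\prec n^{-3/4}$. Also $\vv_1^{\odot2}=(\vu+\bar\vy)/\sqrt n$ and $\vv_2^{\odot2}=(\vu-\bar\vy)/\sqrt n$. Hence
\[
V=[\sqrt\tau\,\vu,\ \bar\vm+\alpha\vu,\ \alpha\vu,\ \alpha\bar\vy,\ bZ^\top\vu_1,\ bZ^\top\vu_2]+o_\P(1).
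\]
It follows that $\Gamma=\Gamma_0\oplus\diag(\beta_{\rm quad},b^2\psi,b^2\psi)$, where $\Gamma_0$ is the Gram matrix of the planar vectors $(0,\sqrt\tau)$, $(\sqrt\tau,\alpha)$ and $(0,\alpha)$. Apart from a zero, the eigenvalues of $\Gamma_0$ are those of
\[
\begin{bmatrix}\tau&\alpha\sqrt\tau\\ \alpha\sqrt\tau&\tau+2\alpha^2\end{bmatrix},
\]
namely $\beta_\pm$. This proves (iii). The vector $\bar\vy$ has $\vp=\alpha\ve_4$, which proves (iv).

Finally, $n^{-1/2}L^\top L=\frac12r_0^2\psi P_{\rm lin}+o_\P(1)$. So (ii) follows from Proposition~\ref{prop:master}(iv) and the Weyl and Davis--Kahan inequalities. \qed

\subsection{Proof of Theorem~\ref{thm:trained}}

Take $P=I-\widehat\vs\widehat\vs^\top$, so that $P\vl_2=0$. The entries of $\vs$ and $\sqrt d\,\vl_1$ are independent Gaussians of variance one, with block means $(0,0,r,-r)$ and $(r,-r,0,0)$. The first four empirical moments of $\vs$ tend to $0,\kappa,0,\eta$. For $\widehat\vq=\vs^{\odot2}/\|\vs^{\odot2}\|$ we get
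\[
\widehat\vq^\top\vu\toP\sqrt{1-\omega_q},\qquad \widehat\vq^\top\bar\vy\toP-\sqrt{\chi_y}.
\]
All other inner products between distinct vectors among $\widehat\vs,\widehat\vq,\vu,\bar\vy,\vl_1,\bar\vm$ tend to zero. Put $\alpha=\frac c2\theta_0^2\sqrt{\phi\eta}$, so that $\alpha^2=\beta_q/3$ and $\vq_\pm=\pm\alpha\widehat\vq+o_\P(1)$. Then
\[
V=[\sqrt\tau\,\vu,\ \bar\vm+\alpha\widehat\vq,\ \alpha\widehat\vq,\ -\alpha\widehat\vq,\ b\vl_1,\ 0]+o_\P(1).
\]
With $\vh=\alpha(1,1,-1)^\top$, this gives $\Gamma=\Gamma_0\oplus\diag(\beta_*,0)$, where
\[
\Gamma_0=\begin{bmatrix}\tau&\sqrt{\tau(1-\omega_q)}\,\vh^\top\\ \sqrt{\tau(1-\omega_q)}\,\vh&\diag(\tau,0,0)+\vh\vh^\top\end{bmatrix}.
\]
The vector $\bar\vy$ has $\vp=-\sqrt{\chi_y}\,(0,\vh,0,0)$.

The Schur complement of the first entry of $I-t\Gamma_0$ is $J-x\vh\vh^\top$, where
\[
J=\diag(1-\tau t,1,1),\qquad x=\frac{t(1-\tau\omega_qt)}{1-\tau t},\qquad
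w:=\vh^\top J^{-1}\vh=\beta_q\frac{1-\frac23\tau t}{1-\tau t}.
\]
Therefore, as rational functions of $t$,
\[
\det(I-t\Gamma_0)=(1-\tau t)^2(1-xw)=F_q(t),\qquad
\vp^\top(I-t\Gamma)^{-1}\vp=\frac{\chi_yw}{1-xw}=\frac{G_q(t)}{F_q(t)}.
\]
The first identity proves (iii). The second shows that $G_q/F_q$ has residue $-\|E_\beta\vp\|^2/\beta$ at $t=1/\beta$. With Proposition~\ref{prop:master}(iii) and \eqref{eq:Tm}, this proves (iv).

Finally, $N^{-1/2}L^\top L=\theta_0^2\phi\kappa\,\widehat\vs\widehat\vs^\top+o_\P(1)$. So (ii) follows from Proposition~\ref{prop:master}(iv), the Weyl and Davis--Kahan inequalities, and $\widehat\vs^\top\bar\vy\toP0$. \qed

\end{document}
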